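Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Number of Orbits Needed for Approximating Fixed Points of Nonexpansive Semigroups in Euclidean Spaces

Methods for hierarchical variational inequalities over the fixed points of a nonexpansive semigroup $\{T(t)\}_{t\ge0}$ commonly approximate the constraint by the mean $z$ of an orbit of duration $\tau$. The guaranteed residual $\|T(h)z-z\|$ is of order $\sqrt{h/\tau}$, against $h/\tau$ for linear semigroups. We determine how many exactly observed orbits are needed to reach the order $h/\tau$ for all nonexpansive semigroups in $d$-dimensional Euclidean space, with a constant depending only on $d$. The answer is one for $d\le2$ and $\lceil d/2\rceil+1$ for $d\ge3$. No smoothness or error bound is assumed. Our algorithm restarts orbits at their means and preserves the limits of hierarchical double nets. The lower bound holds for arbitrary methods.

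## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A nonexpansive semigroup on $C$ is a family $\{T(t)\}_{t\ge0}$ of self-mappings such that $T(0)=I$, $T(s+t)=T(s)T(t)$, every orbit $t\mapsto T(t)x$ is continuous, and

$$\|T(t)x-T(t)y\|\le\|x-y\|,\quad\forall x,y\in C,\ t\ge0.\tag{1}$$

Its set of common fixed points is denoted by $F$.

Moudafi and Maingé [1] and Xu [2] used double nets to solve variational inequalities over fixed point sets. Zhu [3] treated the case in which the constraint is $F$. The semigroup enters that method through the means

$$\sigma_\tau x=\frac1\tau\int_0^\tau T(a)x\,da.\tag{2}$$

The convergence proof rests on a lemma of Shimizu and Takahashi [4], according to which long means are almost fixed. The computation behind it, familiar from nonlinear ergodic theory [5, 6], gives

$$\|T(h)\sigma_\tau x_0-\sigma_\tau x_0\|\le2\operatorname{dist}(x_0,F)\sqrt{h/\tau}.\tag{3}$$

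For a linear semigroup, $z=\sigma_\tau x_0$ satisfies the much stronger estimate

$$\|T(h)z-z\|\le\Lambda\operatorname{dist}(x_0,F)\,\frac h\tau\tag{4}$$

with $\Lambda=2$. Dividing (4) by $h$ shows that $z$ is an approximate zero of the generator. In contrast, (3) gives no bound on the generator.

For a single nonexpansive mapping, Halpern's iteration reaches the analogue of (4) [7, 8], and this order is optimal in high dimension [9]; see also [10]. However, it leaves the current orbit at every step. The ellipsoid method [11] also needs more and more starting points as the accuracy increases. Restarting at means accelerates primal-dual methods under a sharpness condition [12], and the lack of a residual estimate at those means is pointed out in [13]. It is therefore natural to ask whether a bounded number of orbits can give (4) without additional assumptions.

We prove that this is possible in dimension $d<\infty$ and that the least such number is

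$$k(d)=\begin{cases}1,&d\le2,\\ \lceil d/2\rceil+1,&d\ge3.\end{cases}\tag{5}$$

The result concerns continuous time and exact observation. It counts orbits rather than arithmetic operations, and our constant $\Lambda$ is large.

The guiding idea comes from Dafermos and Slemrod [14], who showed that a semigroup acts on its limit sets by isometries. We show that, after a preliminary averaging, an orbit which stays fast must rotate at some scale. A restart at the center of that rotation removes two directions from all later fast motion. For $d\ge3$ the preliminary orbit cannot be saved, because resonance can excite the first plane of rotation a second time.

## 2. Preliminaries

We define the oscillation and the speed of $x\in C$ by

$$\operatorname{osc}(x,h)=\max_{0\le a\le h}\|T(a)x-x\|,\qquad \operatorname{sp}(x)=\sup_{h>0}\frac{\|T(h)x-x\|}{h}.\tag{6}$$

By (1), the length of the chord $T(t+h)x-T(t)x$ is nonincreasing in $t$. Hence $\operatorname{osc}(x,h)$ bounds the diameter of every piece of duration $h$ of the orbit. It is subadditive in $h$ and is at most $2\operatorname{dist}(x,F)$. Set

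$$\operatorname{var}_\ell(x)=\frac1{2\ell^2}\int_0^\ell\!\!\int_0^\ell\|T(a)x-T(a')x\|^2\,da\,da'.\tag{7}$$

Expanding the squares, we obtain

$$\frac1\ell\int_0^\ell\|y-T(a)x\|^2da=\|y-\sigma_\ell x\|^2+\operatorname{var}_\ell(x),\quad\forall y\in H.\tag{8}$$

Four lemmas will be used.

**Lemma 1** (see [15]). *Let $M$ be maximal monotone. The solutions of $\dot u+Mu\ni0$ are uniquely determined by their initial values and define a nonexpansive semigroup on the closure of the domain of $M$. We have $F=M^{-1}0$ and $\operatorname{sp}(x)=\operatorname{dist}(0,Mx)$. If $y$ is absolutely continuous and $\operatorname{dist}(-\dot y,My)\le\eta$ almost everywhere, then $\|y(t)-T(t)x\|\le\|y(0)-x\|+\eta t$.*

The next estimates are standard. The last one is a form of Bénilan's inequality [16].

**Lemma 2.** *Let $x,y\in C$, $z=\sigma_\ell x$, $z(h)=\sigma_\ell T(h)x$, and $u=\|T(\ell)x-x\|/\ell$. Then*

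$$\|z(h)-z\|\le uh,\qquad\|T(h)z-z(h)\|^2\le\operatorname{var}_\ell(x)-\operatorname{var}_\ell(T(h)x).\tag{9}$$

*If the points $T(s)y$, $0\le s\le h$, lie within distance $Q$ of both $x$ and $T(\ell)x$, then*

$$\|T(h)y-z\|^2-\|y-z\|^2\le2Quh.\tag{10}$$

*Proof.* The derivative of $z(h)$ is $(T(h+\ell)x-T(h)x)/\ell$, which gives the first inequality. For the second, average $\|T(h)z-T(h+a)x\|^2\le\|z-T(a)x\|^2$ and use (8).

The function $G(s,a)=\|T(s)y-T(a)x\|^2$ is nonincreasing in the direction $(1,1)$. Comparing the two ends of each such segment in $[0,h]\times[0,\ell]$, we get
$$\int_0^\ell[G(h,a)-G(0,a)]\,da\le\int_0^h[G(s,0)-G(s,\ell)]\,ds\le2Qu\ell h.$$
By (8), this is (10). □

**Lemma 3** (cf. [17]). *Let $\mu$ be a positive measure of total mass $N$ on the unit sphere of $\mathbb R^d$. Then*

$$N^2\le d\iint\langle e,e'\rangle^2\,d\mu(e)\,d\mu(e').\tag{11}$$

*In particular, a family of unit vectors with pairwise inner products at most $1/(4d)$ has at most $4d$ members.*

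*Proof.* Apply $(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}\Sigma^2$ to $\Sigma=\int ee^{\mathsf T}d\mu$. For $N$ vectors as stated, the positive entries of the Gram matrix sum to at most $N+N^2/(4d)$. The sum of all entries is nonnegative, so the sum of their absolute values is at most twice this number. Thus (11) gives $N^2\le2dN+N^2/2$. □

The last lemma supplies the resonance. It builds a convex function from supporting affine functions, as in [18]. We regard $\mathbb C$ as a real plane.

**Lemma 4.** *Let $S\ge1$, $\lambda\ge42S$, and $0<\varepsilon\le1/2$. There are $Z>0$ and a convex function $U(w,\zeta)$ on $\mathbb C\times\mathbb R$ such that, with $P=\max\{U,-\lambda\zeta\}$, the following hold.*

*(i) Every subgradient $(f,s)$ of $U$ satisfies $|f|\le\varepsilon$ and $21S\le s\le\lambda$. Moreover, $U(w,0)=0$ for $|w|\le20S$, $P\ge21S|\zeta|$, and $\big|P-\lambda|\zeta|\big|\le\varepsilon|w|+\mathrm{const}$.*

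*(ii) For every $\zeta_0\ge Z$, the solution $X=(w,\zeta)$ of*

$$\dot X+(iw,0)+\partial P(X)\ni0,\qquad X(0)=(0,\zeta_0),\tag{12}$$

*satisfies $|w|\le20S\le\|X\|$ at all times.*

*Proof.* Put $t^*=20S/\varepsilon$, $t^{**}=t^*+2\pi$, and $w(t)=\varepsilon\min\{\max\{t,0\},t^*\}e^{-it}$. Let $f(t)=-\varepsilon e^{-it}$ on $[0,t^*)$ and $f=0$ elsewhere. Then $\dot w+iw+f=0$ almost everywhere, and both $|\dot w|$ and the total variation of $f$ are at most $21S$.

Let $s(t)$ be $\lambda$ minus the variation of $f$ on $(-\infty,t]$. Thus $s\ge21S$, and $s$ has a constant value $s_\infty$ on $[t^*,\infty)$. For $t\le t^{**}$, set
$$\zeta(t)=\int_t^{t^{**}}s(a)\,da,\qquad\Gamma=(w,\zeta),\qquad g=(f,s),$$
$$A_t(X)=\langle g(t),X-\Gamma(t)\rangle-\int_t^{t^{**}}\langle g(a),\dot\Gamma(a)\rangle\,da.$$
For $t,t'\le t^{**}$, we have

$$A_{t'}(\Gamma(t'))-A_t(\Gamma(t'))=\int_t^{t'}\big[\langle f(a)-f(t),\dot w(a)\rangle+(s(t)-s(a))s(a)\big]da\ge0,\tag{13}$$

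because $s$ is nonincreasing, $|f(a)-f(t)|\le|s(a)-s(t)|$, and $|\dot w|\le s$. Hence $U=\sup_tA_t$ satisfies $g(t)\in\partial U(\Gamma(t))$.

For $t<0$, $A_t$ equals $\lambda\zeta$ plus a fixed constant. For $t\ge t^*$, it equals $s_\infty\zeta$. The numbers $A_t(0)$ are bounded. These facts give all of (i) except the value of $U(w,0)$. If $|w|=20S$, then $w=w(t')$ for some $t'\in[t^*,t^{**}]$, and (13) yields $A_t(w,0)\le(s_\infty-s(t))\zeta(t')\le0$. Convexity and $U\ge s_\infty\zeta$ now show that $U(w,0)=0$ on the whole disc.

Finally, extend $\Gamma$ by $(w(t),0)$ for $t>t^{**}$. These points minimize $P$, so $\Gamma$ solves the inclusion in (12) on the whole line. Also $\zeta(t)\ge42\pi S$ for $t\le t^*$, while $|w(t)|=20S$ for $t\ge t^*$. Therefore (ii) holds with $Z=\zeta(0)$. □

## 3. Main Results

A *$k$-orbit method* knows $C$, a point $x_0\in C$, and $\tau>0$, but does not know the semigroup. It chooses at most $k$ points of $C$ successively and observes exactly an initial segment of the orbit of each. The total duration is at most $\tau$. It then returns a point $z\in C$. Each choice may depend arbitrarily on the earlier observations.

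**Problem 1.** Given $d$, find the least $k$ for which there is a constant $\Lambda$ with the following property. For all $C\subset\mathbb R^d$, $x_0\in C$, and $\tau,h>0$, some $k$-orbit method guarantees (4) for every nonexpansive semigroup on $C$ with $F\ne\emptyset$.

We begin with the upper bound, so $\dim H=d$. Put
$$K=K_0d^2,\qquad J=8d+1,\qquad V_p=K^{p+5}\quad(1\le p\le J),$$
where $K_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute and independent of $K_0$.

**Algorithm 5** (one restart). The input is a triple $(x,v,n)$ with $x\in C$, $v,n>0$, and

$$\operatorname{osc}(x,h)\le v(2h+n),\quad\forall h\ge0.\tag{14}$$

Choose units of time and length in which $v=n=1$, and observe $x(t)=T(t)x$ on $[0,2]$. Define

$$m_p(t)=\max\{h\ge0:\|x(t+h)-x(t)\|\ge V_ph\}.\tag{15}$$

Let $t_0$ maximize $t+\sum_{p=1}^J\sqrt{m_p(t)}$ on $[0,1]$, and write $m_p=m_p(t_0)$. If $m_J=0$, stop and return $x(t_0)$, whose speed is at most $V_J$. Otherwise choose $p<J$ with $m_{p+1}\ge m_p/K^2$, and set

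$$V=V_p,\quad L=m_p,\quad m=m_{p+1},\quad R=VL,\quad\delta=144R^2/\sqrt L.\tag{16}$$

Let $t_1$ minimize $\operatorname{var}_{4L}(x(t))+\delta t$ on $[t_0-\sqrt L,\,t_0-\sqrt L/2]$. Return the triple

$$x'=\sigma_{4L}x(t_1),\qquad v'=12V,\qquad n'=L^{3/2},\tag{17}$$

converted back to the original units.

Let us check that these choices are possible. By (14), $m_p(t)\le2/V_p\le2K^{-6}$, so all the required quantities are observed. The function $m_p(t)$ is upper semicontinuous in $t$ and nonincreasing in both $t$ and $p$. Hence $t_0$ exists, and $t_0\ge1/2$ because $\sum_p\sqrt{m_p}\le1/2$.

A chord starting at time $t$ or later, with lag $h\ge m_p(t)$, has length at most $V_ph$. Passing through $x(t+h+m_p(t))$, we deduce

$$\operatorname{osc}(x(t),h)\le V_p\big(h+2m_p(t)\big),\quad\forall h\ge0.\tag{18}$$

The choice of $t_0$ gives

$$\sqrt{m_p(t)}\le\sqrt{m_p}+t_0-t,\quad0\le t\le t_0.\tag{19}$$

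Consequently,

$$\begin{aligned}\operatorname{osc}(x(t),h)&\le V_p(h+8m_p)&&\text{if }t\ge t_0-\sqrt{m_p},\\ \|x(t+m_p)-x(t)\|&\ge V_pm_p&&\text{if }0\le t\le t_0.\end{aligned}\tag{20}$$

It remains to find $p$. We use an angle argument of the kind known for steepest descent curves [19]. Suppose that $0<m_{p+1}<m_p/K^2$ for every $p<J$. Put $R_p=V_pm_p$ and $w_p=x(t_0)-x(t_0-m_p)$. Then $R_{p+1}<R_p/K$. By (20), $\|w_p\|\ge R_p$ and the set $x([t_0-m_p,t_0])$ has diameter at most $9R_p$.

Take $p'\ge p+2$, and set $t=t_0-m_p$, $\ell=m_p/K^2$, and $\xi=\sigma_\ell x(t)$. From (19) we get $m_{p+1}(t)\le4\ell$, so (18) gives
$$\operatorname{osc}(x(t),\ell)\le9V_{p+1}\ell=9R_p/K.$$
Apply (10) with $y=x(t_0-m_{p'})$ and $h=m_{p'}$ to obtain
$$2\langle w_{p'},x(t_0)-\xi\rangle-\|w_{p'}\|^2\le162R_pV_{p+1}m_{p'}\le162R_pR_{p'}/K.$$
Since $\|x(t_0)-\xi-w_p\|\le9R_p/K$, it follows that $\langle w_p,w_{p'}\rangle\le O(1/K)\|w_p\|\|w_{p'}\|$. The $4d+1$ vectors with odd indices then contradict Lemma 3. Thus Algorithm 5 is well defined.

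By (20), $\operatorname{var}_{4L}(x(t_0-\sqrt L))\le72R^2=\delta\sqrt L/2$. Therefore $t_1$ is a minimizer on all of $[t_0-\sqrt L,\infty)$, and

$$\operatorname{var}_{4L}(x(t_1))-\operatorname{var}_{4L}(x(t_1+h))\le\delta h,\quad\forall h\ge0.\tag{21}$$

Now (9) gives $\operatorname{osc}(x',h)\le3Vh+\sqrt{\delta h}$. Since $\delta=v'^2n'$, the returned triple is *regular*, where we call $(x,v,n)$ regular if

$$\operatorname{osc}(x,h)\le v\big(h+\sqrt{nh}\big),\quad\forall h\ge0.\tag{22}$$

Note that (22) implies (14).

**Algorithm 6.** If $d\le2$, put $n=\tau/2$, apply Algorithm 5 once to $(x_0,\operatorname{osc}(x_0,n)/n,n)$, and return the resulting point. If $d\ge3$, put $q=\lceil d/2\rceil$ and
$$n_1=\tau/5,\qquad z_1=\sigma_{n_1}x_0,\qquad v_1=\operatorname{osc}(x_0,n_1)/n_1.$$
For $j=1,\dots,q$, apply Algorithm 5 to $(z_j,v_j,n_j)$ to obtain $(z_{j+1},v_{j+1},n_{j+1})$. If one of these applications stops, return its point. Otherwise return $z_{q+1}$. In either case, return $x_0$ at once if its observed orbit is constant.

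The triple $(z_1,v_1,n_1)$ is regular. Indeed, the part of $[0,n_1]^2$ outside $[h,n_1+h]^2$ has area at most $2n_1h$, so the decrease of variance in (9) is at most $v_1^2n_1h$.

**Theorem 7.** *Let $\{T(t)\}_{t\ge0}$ be a nonexpansive semigroup on $C\subset\mathbb R^d$, let $x_0\in C$, and let $\tau>0$. Algorithm 6 is a $k(d)$-orbit method, with $k(d)$ given by (5). Its output $z$ satisfies*

$$\operatorname{sp}(z)\le\Lambda_d\frac{\operatorname{osc}(x_0,\tau)}\tau,\qquad\|z-y^*\|\le\|x_0-y^*\|,\quad\forall y^*\in F,\tag{23}$$

*where $\log\Lambda_d=O(d^2\log(2d))$. In particular, if $F\ne\emptyset$, then (4) holds for all $h>0$ simultaneously, with $\Lambda=2\Lambda_d$.*

*Proof.* Following an orbit and taking a mean do not increase the distance to $y^*\in F$. This proves the second inequality. We prove the first for $d\ge3$ and treat $d\le2$ at the end.

For a regular input with $v=n=1$, we have $VL\le L+\sqrt L$, whence $V\sqrt L\le2$. It follows that $n_{j+1}\le n_j/2$ and $v_{j+1}n_{j+1}\le v_jn_j/2$. So at most $q+1$ orbits are used, and their total duration is at most $5n_1=\tau$. Also $\operatorname{osc}(z_j,2n_j)\le4v_jn_j$, and summation gives

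$$\|T(t)z_j-z_i\|\le8v_in_i,\qquad j\ge i,\quad0\le t\le2n_j.\tag{24}$$

Since $v_j\le v_{j+1}\le12V_Jv_j$, the assertion is clear if some application stops. Assume that none does. It suffices to show that $\operatorname{sp}(z_{q+1})\le K^2v_{q+1}$, for then we can take $\Lambda_d=5K^2(12V_J)^q$.

Fix the $i$th application, use units with $v_i=n_i=1$, and move the origin of time to $t_1$. Put $c(a)=x(a+m)-x(a)$. By (20) and the choice of $p$,

$$\operatorname{osc}(x(0),4L)\le12R,\qquad\|c(a)\|\ge KVm\ge R/K\quad(0\le a\le4L).\tag{25}$$

Let $\mu_i$ be the distribution of $e(a)=c(a)/\|c(a)\|$ when $a$ is uniform on $[L,2L]$.

*We first show that $\mu_i$ occupies at least two directions*, in the sense that

$$\iint\langle e,e'\rangle^2\,d\mu_i\,d\mu_i\le\frac12+O(1/K).\tag{26}$$

The function
$$\Delta(a,a')=\|x(a)-x(a')\|^2-\|x(a+L)-x(a'+L)\|^2$$
is nonnegative. By (21), its mean on $[0,4L]^2$ is at most $2\delta L$. It bounds the change of $\|x(a)-x(a')\|^2$ under every common forward shift by at most $L$.

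Let $L\le a\le a'\le2L$ and $a''=2a'-a$. By polarization, the quantity
$$\eta(a,a')=|\langle c(a),c(a')\rangle-\langle c(a'),c(a'')\rangle|$$
is at most half the sum of $\Delta$ over the four points of $\{a,a+m\}\times\{a',a'+m\}$. Hence the mean of $\eta$ is $O(\delta L)=O(R^2/K^3)$. Furthermore,
$$2|\langle c(a),c(a')\rangle|\le\|c(a')\|\,\|c(a)+c(a'')\|+\eta(a,a').$$
Divide by $2\|c(a)\|\|c(a')\|$. Since $\|c(a'')\|\le\|c(a)\|$, the left side and the first term on the right are then at most $1$. Thus

$$\langle e(a),e(a')\rangle^2\le\frac12+\frac{\langle c(a),c(a'')\rangle}{2\|c(a)\|^2}+\frac{K^2\eta(a,a')}{R^2}.\tag{27}$$

The middle term has mean $O(1/K)$, because (25) gives
$$\Big\|\int_a^{2L}c(2a'-a)\,da'\Big\|=\frac12\Big\|\int_0^m[x(4L-a+s)-x(a+s)]\,ds\Big\|\le6mR\le\frac{6L}K\|c(a)\|.$$
This proves (26).

*Next we show that later fast chords are almost orthogonal to these directions.* Let $i<j\le q+1$, $y(t)=T(t)z_j$, $0\le t<t+h\le2n_j$, and $w=y(t+h)-y(t)$. We claim that

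$$\int|\langle w,e\rangle|\,d\mu_i(e)=O\big(Kv_jh+\|w\|/K\big).\tag{28}$$

Put $\rho=8v_{i+1}n_{i+1}=96R\sqrt L$. By (24), the later orbit segments lie within distance $\rho$ of $z_{i+1}=\sigma_{4L}x(0)$. Note also that $t+h\le2L^{3/2}\le L$ and $V\le v_j$. Define
$$G(t,s)=\|y(t)-x(s)\|^2,\qquad\gamma(s)=G(0,s),$$
$$D(s)=G(0,s)-G(t,s+t),\qquad E(s)=G(t,s)-G(t+h,s+h).$$
Both $D$ and $E$ are nonnegative. The function $f(s)=G(t+h,s)-G(t,s)$ equals $-2\langle w,x(s)\rangle$ plus a constant. On $[L,4L]$, we can write it as

$$f(s)=-E(s-h)+[\gamma(s-t-h)-\gamma(s-t)]+[D(s-t)-D(s-t-h)].\tag{29}$$

From (8), (9), and (21), we have

$$\begin{aligned}\frac1{4L}\int_0^{4L}E&\le\delta h+2\rho(\|w\|+3Vh)=O\big(Rv_jh+R\|w\|/K^3\big),\\ \frac1{4L}\int_0^{4L}D&\le\rho^2+\delta t\le2\rho^2.\end{aligned}\tag{30}$$

The point $z_j$ is the mean of an orbit segment whose endpoints lie within $O(R)$ of $z_{i+1}$ and for which the number $u$ of Lemma 2 is at most $v_j$. Hence (10) gives $\gamma(s+h)-\gamma(s)\le O(Rv_jh)$ on $[0,4L-h]$. The integral of this difference is at least $-h\max_{[0,4L]}\gamma\ge-O(R^2h)$. Since $R\le v_jL$, we conclude that

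$$\frac1L\int_0^{4L-h}|\gamma(s+h)-\gamma(s)|\,ds=O(Rv_jh).\tag{31}$$

To handle the last term of (29), set $r=R^2/K^4\le L$ and $\bar f(s)=r^{-1}\int_s^{s+r}f$. After this averaging, the last term is $1/r$ times a difference of two integrals of $D$ over intervals of length $h$. Its integral norm on $[L,3L]$ is therefore at most $(2h/r)\int_0^{4L}D$. Since $\rho^2/r=O(K^4L)=O(R)$, (29)–(31) yield

$$\frac1L\int_L^{3L}|\bar f|=O\big(Rv_jh+R\|w\|/K^3\big).\tag{32}$$

By the regularity of the $i$th input,
$$|f-\bar f|\le2\|w\|(r+\sqrt r)\le4R\|w\|/K^2.$$
Now $2\langle w,c(a)\rangle=f(a)-f(a+m)$ and $\|c(a)\|\ge R/K$, so (28) follows.

*Finally, we count directions.* Suppose that $w=T(h)z_{q+1}-z_{q+1}$ satisfies $\|w\|>K^2v_{q+1}h$. Then $h\le n_{q+1}$ by (22). Let $\mu_{q+1}$ be the unit mass at $w/\|w\|$. For each $j\le q+1$, the chords defining $\mu_j$ have length at least $K^2v_j$ times their lag. Thus (28) gives
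$$\iint\langle e,e'\rangle^2\,d\mu_i\,d\mu_j=O(1/K),\quad i<j.$$
Apply (11) to $2(\mu_1+\dots+\mu_q)+\mu_{q+1}$. Together with (26), this gives

$$(2q+1)^2\le d\big(2q+1+O(q^2/K)\big).\tag{33}$$

As $2q\ge d$, this is impossible for large $K_0$.

It remains to consider $d\le2$. If Algorithm 5 stops, we are done. Otherwise (26) holds, since its proof does not use regularity of the input. Estimate (28) is needed only for the orbit of $x'$ with $t=0$. In that case $D=0$, so the averaging of $f$, and with it regularity of the input, is unnecessary. If $\operatorname{sp}(x')>K^2v'$, we obtain (33) with $q=1$, which is again impossible. □

We now show that no orbit can be saved. The proof hides successive parameters under a maximum of convex functions, following the resisting oracle idea of [20].

**Theorem 8.** *Let $k\ge2$, $\dim H\ge2k-1$, and $S\ge1$. There is $h_0>0$ with the following property. For every $\tau>0$, there is a family of at most $2^{k+2}$ nonexpansive semigroups on $H$, each with $\operatorname{dist}(0,F)\le1$, such that for every $h\in(0,h_0\tau]$ and every $k$-orbit method, the output satisfies*

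$$\|T(h)z-z\|>S\,\frac h\tau\tag{34}$$

*for at least one member. This remains true if each orbit is observed for the full time $\tau$. For a randomized method, (34) holds for some member with probability at least $2^{-k-2}$.*

*Proof.* By rescaling, we may take $\tau=1$. Put $q=k-1$. We work in $\mathbb C^q\times\mathbb R$, with coordinates $(x_1,\dots,x_q,\zeta)$, and let the semigroups act trivially on any remaining coordinates. Set
$$\lambda=10^{q+3}S,\quad\beta_p=10^{-p},\quad a_1=\frac12,\quad\theta_p=\beta_pa_p^2,\quad a_{p+1}=\frac{\theta_p\beta_p}{5\lambda},\quad\varepsilon=\frac{\theta_q\beta_q}{20}.$$
Let $\omega_j=\lambda/(4a_j)$ for $2\le j\le q$. The frequency $\omega_1=\omega\ge\lambda/(4a_q)$ will be chosen large, and $\kappa=\omega^{-2}$.

A member of the family is specified by the following $q+3$ binary choices:

- centers $c_j=\pm a_j$ for $1\le j\le q$;
- a sign in $\zeta'=Z/\omega\pm\zeta$, with $Z$ from Lemma 4;
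- either the function $U$ of Lemma 4 or $U=\lambda\zeta$, both of which satisfy part (i) of that lemma;
- an index $b\in\{0,1\}$.

With $P=\max\{U,-\lambda\zeta\}$, define
$$N_p=\max_{j\le p}\frac{|x_j-c_j|}{a_j},\qquad W=\max_{j\le q}\omega_j|x_j-c_j|,$$
$$\Pi_0=\omega^{-1}P\big(\omega(x_1-c_1),\omega\zeta'\big)+\kappa W,\qquad\Pi_1=\max\{\Pi_0,\ 3\kappa S+2S\zeta'\}.$$
We have $\lambda N_q/4\le W\le\omega N_q$. By Lemma 4, for all sufficiently large $\omega$,

$$\big|\Pi_b-\lambda|\zeta|\big|\le2\varepsilon(N_q+1).\tag{35}$$

Put $\gamma_1=0$, $\gamma_{p+1}=\gamma_p+\theta_p\beta_p$, and

$$\begin{aligned}\phi_p&=\gamma_p-\sum_{j\le p}\langle i\omega_jc_j,x_j\rangle+\theta_pN_p+\lambda\sum_{p<j\le q}|x_j|+\lambda|\zeta|,\quad1\le p\le q,\\ \phi_{q+1}&=\gamma_{q+1}-\sum_{j\le q}\langle i\omega_jc_j,x_j\rangle+\Pi_b.\end{aligned}\tag{36}$$

The function $\varphi=\max_p\phi_p$ is convex and Lipschitz. The semigroup is the one generated by the maximal monotone operator
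$$M=B+\partial\varphi,\qquad B(x,\zeta)=(i\omega_1x_1,\dots,i\omega_qx_q,0).$$

*We first locate the active indices*, that is, those $p$ with $\phi_p=\varphi$. For $p<q$, the inequality $N_{p+1}\le N_p+1+|x_{p+1}|/a_{p+1}$ and the choice of the parameters give

$$\theta_p(\beta_p-N_p)-\frac54\lambda|x_{p+1}|\le\phi_{p+1}-\phi_p\le\frac{\theta_p}2(3\beta_p-N_p).\tag{37}$$

The left side is positive when $N_p<\beta_p/2$ and $|x_{p+1}|\le2a_{p+1}$. Moreover, $\phi_{q+1}-\phi_q=\theta_q(\beta_q-N_q)+\Pi_b-\lambda|\zeta|$. Since $N_p$ is nondecreasing in $p$, (35) and (37) imply the following for $p\le q$.

(a) If $N_p>3\beta_p$, no index greater than $p$ is active.

(b) If $N_p<5\beta_p$, no index less than $p$ is active.

(c) If $N_q<\beta_q/2$, and in particular if $W\le20S$, only $q+1$ is active.

The point with $x_j=c_j$ for all $j$ and $\zeta'=-3b\kappa S/(\lambda+2S)$ minimizes $\Pi_b$. By (c), it is a zero of $M$. We fix $\omega$ so large that (35) holds and this point lies in the unit ball.

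*Next we show that two members differing only in $b$ have no common point of speed at most $S$.* Suppose that $M(x,\zeta)$ contains an element of norm at most $S$. We claim that $W\le2S$.

For $p\ge j$, the $j$th component of any subgradient of $\phi_p$ lies within distance $1$ of $-i\omega_jc_j$. This gives $\omega_1|x_1-c_1|\le S+1$. Assume the corresponding bounds for all indices below $j\ge2$. Then $N_{j-1}<\beta_q/2$, so no index less than $j-1$ is active. If $j-1$ were active, (37) would give $|x_j|>2a_j$. The gradient of $\lambda|x_j|$ is radial, so every element of $M(x,\zeta)$ would have a component of at least
$$\omega_j(|x_j|-a_j)-1\ge\lambda/4-1>S$$
along $ix_j/|x_j|$. Hence $j-1$ is inactive, and $\omega_j|x_j-c_j|\le S+1$. The claim follows by induction.

By (c), only $q+1$ is active at such a point. If $b=0$, Lemma 4(i) forces $\zeta'=0$, since otherwise the last component of every subgradient has modulus at least $21S$. If $b=1$, then $\zeta'\ne0$, since at $\zeta'=0$ we have $\Pi_0=\kappa W<3\kappa S$ and the last component has modulus $2S$. Thus no point has speed at most $S$ for both members.

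It follows that, for some $h_0>0$ and all $h\le h_0$, no point $z$ satisfies $\|T(h)z-z\|\le Sh$ for both members of such a pair. Otherwise there would be such points $z^\nu$ for one pair and a sequence $h_\nu\to0$. Because $\varphi$ is Lipschitz, $\|T(h)z-e^{-hB}z\|/h$ is uniformly bounded. This bounds the complex coordinates of $z^\nu$. For bounded $x$ and large $|\zeta|$, the last coordinate moves toward zero with speed at least $2S$, so it is bounded too. A cluster point $z$ of $z^\nu$ satisfies $\|T(t)z-z\|\le St$ for both members, since $\|T(lh_\nu)z^\nu-z^\nu\|\le Slh_\nu$ for all positive integers $l$. This is a contradiction.

*It remains to find such a pair which the method cannot distinguish.* Consider its $p$th starting point, where $p\le q$. Choose the sign of $c_p$ so that $N_p\ge1$ there. In the band $3\beta_p<N_p<5\beta_p$, only $p$ is active. There the first $p$ coordinates rotate about their centers, and $N_p$ changes at rate at most $\theta_p/a_p^2=\beta_p$. Thus $N_p\ge4\beta_p$ throughout the observed orbit. By (a) and uniqueness of solutions, this orbit is independent of all choices not yet made.

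Now consider the last starting point. Since $\Pi_0\ge21S|\zeta'|+\kappa W$, the two functions $\varphi$ with $b=0,1$ coincide outside the closed set

$$\mathcal Z=\{W\le3S,\ \omega|\zeta'|\le1\}.\tag{38}$$

It suffices to make the orbit for $b=0$ avoid $\mathcal Z$ up to time $1$.

If $W\ge5S$ at the starting point, choose $U=\lambda\zeta$. In the region $W<5S$, the function $W$ changes at rate at most $\kappa\omega^2=1$. Hence $W\ge4S$ along the orbit.

If $W<5S$, choose $U$ from Lemma 4, and choose the sign so that initially $\omega\zeta'\ge Z$. Form a comparison curve with the same initial coordinates, except that $x_1=c_1$. Let $x_2,\dots,x_q$ rotate freely about their centers, and let $(\omega(x_1-c_1),\omega\zeta')=X(\omega t)$, where $X$ solves (12). This curve stays in $W\le20S$. By (c), it solves the inclusion for $M$ up to the omitted subgradient of $\kappa W$, whose norm is at most $1/\omega$. By Lemma 1, the actual orbit stays within distance $(5S+1)/\omega$ of it. Since $\|X\|\ge20S$, the actual orbit satisfies $\|(\omega(x_1-c_1),\omega\zeta')\|\ge14S$ and avoids $\mathcal Z$.

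In both cases, the method sees the same orbits for $b=0$ and $b=1$. It returns the same point, and (34) holds for one of the two members. The randomized assertion follows by applying this to each value of the random seed, since the family is fixed and has at most $2^{q+3}$ members. □

**Corollary 9.** *The answer to Problem 1 is the number $k(d)$ in (5). Moreover, let $M$ be a maximal monotone operator on $\mathbb R^d$ with a zero, and let $x_0$ belong to the closure of its domain. Then $k(d)$ trajectories of total duration at most $\tau$ suffice to find $z$ with*

$$\operatorname{dist}(0,Mz)\le\frac{2\Lambda_d\operatorname{dist}(x_0,M^{-1}0)}{\tau}.\tag{39}$$

*Proof.* Sufficiency and (39) follow from Theorem 7 and Lemma 1. At least one orbit is evidently needed. For $d\ge3$, apply Theorem 8 with $k=\lceil d/2\rceil$ and arbitrarily large $S$. □

We close by returning to hierarchical variational inequalities.

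**Corollary 10.** *Let $C\subset\mathbb R^d$. Suppose that a double net $\{x_{s,t}\}\subset C$ satisfies $x_{s,t}\to x_t\in F$ as $s\to0+$ and $x_t\to x^*$ as $t\to0+$, as in the conclusion of [3, Theorem 5]. Let $z_{s,t}$ be the output of Algorithm 6 with $x_0=x_{s,t}$ and $\tau=\lambda_s>0$. Then*

$$\lim_{t\to0+}\lim_{s\to0+}z_{s,t}=x^*,\qquad\lim_{s\to0+}\lambda_s\operatorname{sp}(z_{s,t})=0\quad\text{for each }t.\tag{40}$$

*Proof.* By (23), $\|z_{s,t}-x_t\|\le\|x_{s,t}-x_t\|$ and $\lambda_s\operatorname{sp}(z_{s,t})\le2\Lambda_d\|x_{s,t}-x_t\|$. Both assertions follow. □

## References

[1] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[2] H.-K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, pp. 463–478, 2010.

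[3] L.-J. Zhu, "Approximation for the hierarchical constrained variational inequalities over the fixed points of nonexpansive semigroups," *Abstract and Applied Analysis*, 2013.

[4] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[5] J.-B. Baillon and H. Brézis, "Une remarque sur le comportement asymptotique des semigroupes non linéaires," *Houston Journal of Mathematics*, vol. 2, pp. 5–7, 1976.

[6] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, pp. 1113–1163, 2010.

[7] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

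[8] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[9] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[10] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996, 2026.

[11] K. Sikorski, C. W. Tsay, and H. Woźniakowski, "An ellipsoid algorithm for the computation of fixed points," *Journal of Complexity*, vol. 9, pp. 181–200, 1993.

[12] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming*, vol. 201, pp. 133–184, 2023.

[13] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144, 2024.

[14] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

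[15] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, The Netherlands, 1973.

[16] Ph. Bénilan, *Équations d'Évolution dans un Espace de Banach Quelconque et Applications*, thesis, Université Paris XI, Orsay, France, 1972.

[17] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, pp. 397–399, 1974.

[18] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

[19] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[20] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, USA, 1983.
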